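# Exponential Lower Bounds for K-Medoids on Gaussian Mixtures via Self-Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAM is the standard algorithm for K-medoids. Analyses of PAM and its fast variants bound the cost of one swap, and assume that few swaps are made. We show that this assumption can fail on i.i.d. data. We construct mixtures of spherical Gaussians on which PAM, given $n$ samples, makes $2^{n^{\Omega(1)}}$ swaps with high probability. This holds for BUILD, uniform and K++ initialization. The dimension, the number of components, the number of medoids and the inverse noise level are arbitrarily small powers of $n$. Hence PAM does not have polynomial smoothed complexity, in contrast to Lloyd's method for K-means. We also show that predicting the output of PAM on Gaussian mixture samples is PSPACE-hard. In the proof, PAM's own swaps measure the sampling noise and cancel it to exponential precision.

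## 1 Introduction

K-medoids [7] clusters a sample by choosing $K$ of its points as centers. It applies to any metric or semi-metric. The reference algorithm is PAM, which repeatedly makes the best exchange of a medoid for a non-medoid. FastPAM [11], MCPAM [3] and BanditPAM [13] all reduce the cost of finding an exchange.

The number of exchanges is much less understood. Babu et al. [3] argue that K-medoids should be analyzed on a sample from an underlying distribution. They rely on the observation that the outer loop is short, and leave its analysis as a future direction. Schubert and Rousseeuw [11] study the swap count experimentally. Tiwari et al. [13] impose a cap on it.

Exponential worst-case instances exist [4, 5], but their distances are tuned to exponential precision. One expects sampling noise to destroy such instances, and for Lloyd's method it provably does [1]. We show that noise does not rescue PAM. We prove:

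- A $2^{n^{\Omega(1)}}$ lower bound on the number of swaps on i.i.d. Gaussian mixture data, under the usual initializations.
- The same lower bound in the smoothed model.
- Tightness, up to a factor $O(n^2)$, of the elementary $O(1/\tau)$ bound for stopping tolerance $\tau$, down to exponentially small $\tau$.
- PSPACE-hardness of predicting the medoids that PAM returns on such data.

Sections 3.3 and 4.1 compare the results and the techniques with earlier work.

## 2 Problem Formulation

Fix $p\ge1$ and let $\rho(x,y)=\|x-y\|_2^p$ on $\mathbb R^d$. This includes the Euclidean metric and the squared Euclidean semi-metric. Let $x_1,\dots,x_n$ be the sample.

**Definition 1 (Sample Eccentricity).** For a nonempty set $S$ of sample points,
$$\mathrm{cost}(S):=\sum_{i=1}^n\min_{f\in S}\rho(x_i,f),\qquad \widehat{\mathrm{Ecc}}(S):=\mathrm{cost}(S)/n .$$

**Definition 2 (PAM).** PAM with tolerance $\tau\ge0$ maintains $K$ medoids. It finds the swap of a medoid for a non-medoid that lowers $\widehat{\mathrm{Ecc}}$ the most. If the decrease exceeds $\tau$, it makes the swap and repeats. Otherwise it stops. The default is $\tau=0$.

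**Definition 3 (Standard Initializations).** The initial medoids are chosen one at a time.

- *BUILD* [7] adds the point that gives the lowest cost.
- *Uniform* adds a uniformly random new point.
- *K++* [2] chooses the first point uniformly. It then samples in proportion to a fixed power of the distance to the nearest chosen point.

**Definition 4 (Bounded Mixture).** An $L$-bounded mixture is a mixture of at most $L$ Gaussians $\mathcal N(\mu_i,\sigma^2I_d)$, with $d\le L$, $\mu_i\in[0,1]^d$ and $1/L\le\sigma\le1$.

### 2.1 Issues with Worst-Case Constructions

On a sample from an $n$-bounded mixture, the cost is polynomially bounded with high probability. So almost all swaps of an exponentially long execution have exponentially small gain. Sampling perturbs the gains by far larger amounts. Further, PAM makes a tiny swap only when no larger one is available, and we choose neither its start nor its swaps. Any correction for the noise must therefore be found by PAM itself.

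## 3 Results on the Number of Swaps

This section gives two kinds of result:

- Lower bounds on the swap count, for i.i.d. and for perturbed data.
- Hardness of predicting the output.

The proofs are in appendix E, and build on appendices A–D.

### 3.1 Swap Count Bounds

**Theorem 1 (Swap Count on i.i.d. Data).** *Let $p\ge1$ and $0<\varepsilon\le1$. There is $c>0$ such that, for every large $n$, there are $K\le n^\varepsilon$ and an $n^\varepsilon$-bounded mixture with the following property. Draw $n$ i.i.d. points and use any standard initialization. With probability $1-o(1)$, PAM makes at least $2^{n^c}$ swaps. On the same event, for every $\tau>0$, PAM with tolerance $\tau$ makes at least*
$$\min\left\{2^{n^c},\ \left\lfloor \frac1{n^2\tau}\right\rfloor\right\}$$
*swaps.*

PAM never makes more than $n^K$ swaps, so $K$ must grow as a power of $n$ in any such theorem. Our samples have diameter $O(1)$ with high probability, so tolerance $\tau$ stops PAM within $O(1/\tau)$ swaps. The second bound matches this dependence on $\tau$.

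**Corollary 1 (Smoothed Complexity).** *With the same parameters, there are $n$ points of $[0,1]^d$, not necessarily distinct, with the following property. After independent $\mathcal N(0,\sigma^2I_d)$ perturbations, PAM makes at least $2^{n^c}$ swaps with probability $1-o(1)$, under any standard initialization.*

### 3.2 Hardness of the Output

**Theorem 2 (Predicting PAM).** *Let $p\ge1$ and let $\mathcal L$ be a language in PSPACE. A polynomial-time algorithm maps each word $w$ to integers $K,n$ in unary and an $n$-bounded mixture with rational parameters, such that the following holds. Run PAM on $n$ i.i.d. points with any standard initialization. With probability at least $0.99$, some returned medoid has first coordinate above $1/4$ if and only if $w\in\mathcal L$.*

So the obstacle applies to every method that promises the same medoids as uncapped PAM, whether or not it follows PAM's swaps.

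### 3.3 Related Work

Brauer [4, 5] proved tight PLS-completeness of single-swap search for metric facility location and discrete K-means. This gives exponential paths and PSPACE-hardness when an adversary picks both the exact distances and the start. In our results the adversary picks only a Gaussian mixture. We know of no earlier superpolynomial lower bound for PAM on Gaussian mixture samples or perturbed data.

Smoothed analysis is due to Spielman and Teng [12]. Arthur, Manthey and Röglin [1] showed that Lloyd's method takes expected time polynomial in $n$ and $1/\sigma$ in the model of Corollary 1. It is therefore polynomial on our samples, although for $p=2$ it minimizes the same sum of squared distances as PAM.

The closest lower bound is that of Michel and Scott [9]. They construct graphs with random weights on which some execution of 3-FLIP for Max-Cut, from a random cut, takes $2^{\Omega(\sqrt n)}$ steps. That execution is selected with knowledge of the weights, and they note that the greedy rule avoids it. Our bound holds for the execution that the greedy rule actually takes.

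## 4 Self-Calibration

We encode variables by the positions of medoids. The variables form two machines.

The *controller* makes polynomially many swaps. Their gains are large, so noise does not affect them. The *device* consists of bits whose energy is a polynomial with unknown random coefficients. The controller changes these coefficients by switching small groups of sample points, called *items*, on and off. If the coefficients are tuned to precision $2^{-j}$, the device runs a computation of about $2^j$ steps.

Two things are needed to reach precision $2^{-j}$. First, one must search about $2^j$ subsets of items. The controller cannot afford this, but the device can, using the tuning from the previous round. Second, one must know the items to that precision. PAM's best-swap rule supplies exact comparisons, from which we build a *meter*. Averaging its readings over random shifts, called *dithers*, then gives a better meter.

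**Example 1 (Dithering).** Let $F$ round to the nearest integer. Then $F(0.3)=0$. If $V$ is uniform on $[0,1]$, then $\mathbb E[F(V+0.3)-F(V)]=0.3$. Our meters have arbitrary bounded errors, with no such periodicity. Wide Gaussian dithers still make the averaged error almost linear, and a linear error only changes the unit of measurement.

In outline, the controller is as follows.

> **CALIBRATE**
> 1. Cancel the large offsets roughly, and build crude meters.
> 2. In each round $j=0,1,\dots,b$:
>    - Once the meters are accurate enough, tune the device to run about $2^j$ steps of subset search.
>    - Use fresh dithers to build meters with half the error.
>    - Delegate the long searches needed for both tasks to the device, as tuned in round $j-1$.
> 3. Tune the device to iterate a given circuit, and run it.

### 4.1 Related Techniques

The encoding of variables by groups of facilities and of constraints by clients follows Brauer [4, 5]. Alternating between two copies of a circuit is standard in PLS reductions [10]. Lueker [8] showed that random subset sums are exponentially dense, and Michel and Scott [9] used this to tune the gains of local moves. We prove a version with the search cost that we need. Dithering is classical in quantization [6]. The new ingredient is the loop in which the local search performs its own measurement and tuning.

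## 5 Conclusions

No bound polynomial in $n$, $K$, $d$ and $1/\sigma$ holds for the number of PAM swaps on Gaussian mixtures. A polynomial runtime guarantee needs a tolerance, a cap, or stronger assumptions on the distribution. Our exponent $c$ is very small, and our mixtures depend on $n$ and have some very light components. So the results do not conflict with the short executions seen in practice.

Three questions remain: (i) Does the lower bound hold in fixed dimension? (ii) Does it hold for one smooth distribution that is independent of $n$? (iii) Does it hold for first-improvement swap rules? Our comparisons use the best-swap rule.

## Appendix A: Long Computations by Bit Flips

Throughout the appendices, $b$ is a large integer and $m:=b^3$. *Polynomial* means at most a fixed power of $b$. *W.h.p.* means with probability $1-o(1)$ as $b\to\infty$. Implied constants depend only on $p$.

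The first lemma simulates $T$ steps with coefficients that are only linear in $T$. This is what lets one round of calibration pay for the next.

**Lemma 1 (Iterating a Circuit).** *Let $C:\{0,1\}^r\to\{0,1\}^r$ be a circuit of size at most $b^{5/2}$, inputs included. Let $T\in[2,2^b]$ be a power of two. In polynomial time one can compute a multilinear polynomial $P(z_1,\dots,z_m)$ and, for any input $a$, a start state in $\{0,1\}^m$ with $z_1=0$. The polynomial has degree at most 5 and integer coefficients of absolute value at most $m^3T$. Along any sequence of $P$-decreasing flips from the start state:*

1. *Until $z_1$ becomes 1, every flip of the current state changes $P$, and some flip decreases it.*
2. *When $z_1$ first becomes 1, at least $T$ flips have been made, and $r$ fixed bits hold $C^{T-1}(a)$.*

*Proof.* Append to $C$ a counter of $1+\log_2T$ bits, which each application increments. Represent each wire by two rails, one for its value and one for its negation. This gives a monotone circuit of fan-in at most two, with distinct output gates. Take two copies, numbered 0 and 1, each reading the outputs of the other. Give each gate a bit.

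Two more bits hold a phase in Gray code. A flip moves one step forward or backward in the cycle
$$\text{fill }0\to\text{clear }1\to\text{fill }1\to\text{clear }0\to\text{fill }0 .$$
In phases fill $i$ and clear $i$, call copy $1-i$ the *holder*. There are two kinds of *violation*:

- An output pair of the holder does not contain exactly one 1.
- In phase fill $i$, a gate of copy $i$ has bit 1 although its inputs evaluate to 0.

Let $c$ be the number on the holder's positive counter outputs. The *level* is $2c$ in a clear phase and $2c+1$ in a fill phase. Set
$$P=20mT\cdot\#\text{violations}-3m\cdot\text{level}+\sum\pm z_v .$$
The sum is over all non-phase bits, including unused ones. The sign is negative exactly for the gates of the copy being filled. Each term involves the phase and at most three other bits. The coefficients are $O(m^2T)$.

Start in phase fill 0. Let the outputs of copy 1 encode $a$ with counter 0, and set the other non-phase bits to 0. The level is always below $4T$, so creating a violation increases $P$. Hence no violation occurs, and the holder's outputs stay fixed. Any other non-phase flip changes $P$ by $\pm1$. A phase flip changes the last sum by at most $2m$.

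*Phase fill $i$.* Only gates that are true on the holder's outputs can have bit 1. If some true gate has bit 0, raising the first such gate decreases $P$. The forward phase flip avoids violations exactly when the outputs of copy $i$ are complete. They then encode the next iterate, so this flip raises the level by one. The backward flip lowers the level.

*Phase clear $i$.* Lowering a bit of copy $i$ decreases $P$, and raising one increases it. The forward flip raises the level by one. It avoids violations at the latest when copy $i$ is all zero. The backward flip avoids violations only if the old outputs of copy $i$ are intact, and then it lowers the level.

This proves the first claim, and shows that the iterates are computed in order. Let $z_1$ be the positive output rail of the top counter bit in copy 1. It first rises while iterate $T$ is being filled. Copy 0 then holds iterate $T-1$, and there have been $2T-2\ge T$ phase flips. ∎

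## Appendix B: Calibration

We treat calibration abstractly, in four stages:

- We define the device and state the result (B.1).
- We show that subsets of items approximate every target (B.2).
- We build meters of increasing precision (B.3).
- We tune the device and bound the controller's time (B.4).

### B.1 The Device

Set
$$\Delta=b^{18},\quad B=b^{45},\quad \omega=B^{12},\quad M=\omega^4,\quad R_0=b^3\omega,\quad R_r=B^{12-2r}\ \ (1\le r\le5).$$
A *monomial* is a set $A\subseteq[m]$ with $1\le|A|\le5$, and $z^A=\prod_{v\in A}z_v$. There are at most $m^5$ monomials.

**Definition 5 (Device).** A device has bits $z_1,\dots,z_m$ and a set of items, each on or off. Item $i$ has a monomial $A_i$ and a multilinear polynomial $Q_i$ in the bits of $A_i$. Its *value* $X_i$ is the coefficient of $z^{A_i}$ in $Q_i$. The energy is
$$Q(z)=\sum_v\theta_v^0z_v+\sum_{i\text{ on}}Q_i(z)=\text{const}+\sum_A\theta_Az^A .$$
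A controller does not know these coefficients. It can switch items, read and write bits, and use two further operations.

- *Compare$(v)$* sets $z_v$ to a value minimizing $Q$, with the other bits fixed. This reveals the sign of $\partial_vQ:=Q|_{z_v=1}-Q|_{z_v=0}$.
- *Run* makes arbitrary $Q$-decreasing flips until $z_1=1$. It counts as one step of the controller.

**Definition 6 (Inventory).** A *bank of reach $R$* consists of items with a common monomial. It has $R$ positive and $R$ negative *coarse* items, and $b^2RB$ blocks of *fine* items. The items of a block are numbered $0,\dots,b$. Each monomial $A$ has a *trim bank* of reach $R_{|A|}$. In addition, each singleton $\{v\}$ has:

- *meter banks* $(v,0),\dots,(v,b)$, each of reach $R_0$;
- one *reference dither* item and $bM$ other *dither* items;
- a positive and a negative *zeroing* item at each level $0,\dots,J$, where $J\le b$.

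We assume the following. Appendix D derives these properties from the mixture.

- **(D1)** The offsets $\theta^0_v$ are fixed and $|\theta_v^0|\le Z/2$, where $\omega^3\le Z\le(3/2)^J\Delta$.
- **(D2)** Coarse values are fixed and equal $\pm\Delta(1+O(b^{-5}))$. Zeroing values at level $j$ are fixed and equal $\pm(3/2)^j\Delta(1+O(b^{-5}))$.
- **(D3)** Fine and dither values are independent Gaussians. A fine value has mean $O(b^{39})$ and standard deviation in $[b^{19},2b^{19}]$. A dither value for $v$ has mean $\omega^2a_v+O(b^2\omega)$, where $a_v=O(b)$, and standard deviation in $[\omega,2\omega]$.
- **(D4)** For coarse and fine items, all nonconstant coefficients of $Q_i$ are at most $B$ in absolute value.

Let $j_0=\lceil\log_2\omega^4\rceil$, and let $T_j=2^{j-j_0}$ for $j_0<j\le b$. Note that $T_b\ge2^{b/2}$.

**Proposition 1 (Calibration).** *There is a deterministic polynomial-time controller whose input is $b$, $J$, a circuit $C$ of size at most $b$, and an input $a$ to $C$. Under (D1)–(D3), there is an event of probability $1-o(1)$, determined by the offsets and values, on which (D4) implies:*

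1. *The controller outputs $C^{T_b-1}(a)$.*
2. *Each Run has a parameter $T\in\{2,4,\dots,T_b\}$ and makes at least $T$ flips. Until it ends, some flip lowers $Q$ by at least $1/(3m^3T)$.*
3. *Every such $T$ occurs. Its first occurrence is preceded only by Runs with smaller parameters.*

### B.2 Subset Sums

A *level-$j$ setting* of a bank switches on three things: a prefix of the coarse items of one sign, item 0 of one block, and a subset of items $1,\dots,j$ of that block. It uses at most $2R$ items. Its value is the sum of their values.

**Lemma 2 (Coverage).** *W.h.p., for every bank of reach $R$, every $0\le j\le b$ and every $t\in[-R,R]$, some level-$j$ setting has value within $2^{1-j}$ of $t$.*

*Proof.* Let $\eta=2^{-j}$. Fix $t$ and a block with values $X_0,\dots,X_b$. Let $n(u)$ count the subsets of $\{X_1,\dots,X_j\}$ whose sum is within $\eta$ of $u$. Then $\int n=2$. The difference of two distinct subset sums has density at most 1, so
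$$\mathbb E\int n^2\le2\eta\,(2^j+4^j\cdot4\eta)=10 .$$
With probability at least $1/3$, we have $\int n^2\le20$ and $|X_i|\le B$ for $1\le i\le j$. By Cauchy–Schwarz, the set $E=\{n>0\}$ then has measure at least $1/5$. It lies in $[-bB-1,bB+1]$.

The $2R+1$ coarse prefix sums extend beyond $\pm R\Delta/2$, and their gaps are at most $2\Delta$. Since $R\ge B$, each $u\in E$ has a prefix sum $s$ with $|t-u-s-\mathbb EX_0|\le2\Delta$. A single $s$ serves a subset $E'\subseteq E$ of measure at least $1/(15R)$.

Within $2\Delta$ of its mean, $X_0$ has density at least $1/B$. So $t-s-X_0\in E'$ with conditional probability at least $1/(15RB)$. In that case a setting has value within $\eta$ of $t$.

The blocks are independent, so all of them fail with probability at most $e^{-b^2/45}$. Take a union bound over banks, levels and an $\eta$-grid of targets. ∎

Suppose the controller has estimates with $|\hat X_i-\lambda X_i|\le\epsilon$ for all items of a bank, where $\lambda\in[1/2,3/2]$ is unknown. Let $\mathrm{Fit}_j(t)$ be the first level-$j$ setting that minimizes $|\sum\hat X_i-t|$. For $|t|\le R/2$, apply Lemma 2 to $t/\lambda$. This gives
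$$|\lambda\cdot\mathrm{value}(\mathrm{Fit}_j(t))-t|\le3\cdot2^{-j}+4R\epsilon .\tag{1}$$
We postpone the cost of computing Fit to B.4. All estimates and targets are rounded to multiples of $4^{-b}$. The error bounds below absorb this rounding.

### B.3 Meters

**Zeroing.** For each $v$, switch on the reference dither. W.h.p. its value $D_0$ is within $b\omega$ of its mean, and then $|\partial_vQ|\le Z$. For $j=J,\dots,0$, compare, and switch on the level-$j$ zeroing item whose sign opposes $\partial_vQ$. If $|\partial_vQ|\le2(3/2)^jΔ$ before this step, then afterwards
$$|\partial_vQ|\le1.1\,(3/2)^j\Delta\le2(3/2)^{j-1}\Delta .$$
We end with $|\partial_vQ|\le2\Delta$. Call this the *rest configuration*. From now on, items that are not mentioned stay as in this configuration.

Let $\delta_j=2^{-j}\omega/b$.

**Lemma 3 (Meters).** *W.h.p. the controller obtains, successively for $j=0,\dots,b$ and for every $v$, a procedure with the following property. If $u=\partial_vQ$ satisfies $|u|\le R_0/4$ while bank $(v,j)$ is off, the procedure returns $F(u)$ with*
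$$|F(u)-\lambda_{v,j}u|\le2\delta_j,\qquad\text{where }|\lambda_{v,j}-1|\le4/b .$$
*Using the procedure, and building the next one from it, takes polynomially many steps and calls to $\mathrm{Fit}_j$.*

*Proof.* Fix $v$ and write $\lambda=\lambda_{v,j}$. We maintain the following invariant: for every $|t|\le R_0/2$, the controller can find a setting of bank $(v,j)$ with
$$|\lambda\cdot\text{value}-t|\le\delta_j .\tag{2}$$
For $j=0$, take $\lambda=1$ and use $\lfloor|t|/\Delta\rfloor$ coarse items with the sign of $t$. The error is at most $\Delta+O(R_0b^{-5})\le\delta_0$.

*Reading.* Switch on the setting for $-t$ and compare. This reveals the sign of a number within $\delta_j$ of $\lambda u-t$. Bisect over the multiples of $\delta_j$ in $[-R_0/2,R_0/2]$. We find adjacent points $t$ and $t+\delta_j$ with answers "$\ge0$" and "$\le0$". Return $F(u)=t$, which is within $2\delta_j$ of $\lambda u$.

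Apart from ties, $F$ is a fixed function of $u$, given the values and estimates of the bank. Ties have probability zero in the zeroing step and in the next step.

*Refining.* Take $M$ unused dithers. Let $V_\ell$ be the value of $\partial_vQ$ when the $\ell$-th of them replaces the reference dither. For each item $i$ of bank $(v,j+1)$, take readings with that item on and off, and set
$$\hat X_i=\frac1M\sum_{\ell=1}^M\big(F(V_\ell+X_i)-F(V_\ell)\big).$$

Condition on all values except those of these $M$ dithers. We may assume that Lemma 2 holds and that $|X_i|\le B$. The $V_\ell$ are independent Gaussians with means $O(b^2\omega)$ and standard deviations in $[\omega,2\omega]$. So all $|V_\ell|\le R_0/5$, except with probability $e^{-\Omega(b^2)}$.

Put $e(u)=F(u)-\lambda u$ for $|u|\le R_0/4$, and $e(u)=0$ otherwise. Let
$$G(x)=\frac1M\sum_\ell\mathbb E\,e(V_\ell+x).$$
The first two derivatives of the standard normal density have $L^1$ norm below 1. Since $|e|\le2\delta_j$, differentiating the densities gives
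$$|G'|\le2\delta_j/\omega,\qquad|G''|\le2\delta_j/\omega^2 .$$

Define $\lambda_{v,j+1}=\lambda+G'(0)$. This number does not depend on $i$. By Taylor's theorem and Hoeffding's inequality, except with probability $e^{-\Omega(b^2)}$,
$$|\hat X_i-\lambda_{v,j+1}X_i|\le\delta_j\left(\frac{B^2}{\omega^2}+\frac{4b}{\sqrt M}\right)+4^{-b}\le\frac{\delta_{j+1}}{8R_0}.$$
The total drift of $\lambda$ is at most $\sum_j2\delta_j/\omega\le4/b$. Now (1) gives (2) for $j+1$. A union bound over $v$, $j$ and $i$ completes the proof. ∎

### B.4 Tuning

**Lemma 4 (Tuning).** *Assume (D4) and the events of Lemmas 2 and 3. Let $j>j_0$, and let $P$ be as in Lemma 1 with $T=T_j$. With polynomially many steps and calls to $\mathrm{Fit}_j$, the controller finds settings of the trim banks such that*
$$\big|\lambda_{1,j}\,m^3T\,Q(z)-P(z)-\mathrm{const}\big|\le1/4\qquad\text{for all }z\in\{0,1\}^m.$$

*Proof.* Write $\lambda_v=\lambda_{v,j}$. A trim bank of reach $R$ will never have more than $2R$ items on. Hence
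$$\sum_A|\theta_A|\le2m\Delta+64m^5R_1B\le\omega,$$
and every derivative is within the range of the meters. For $v\in A$,
$$\theta_A=\sum_{A'\subseteq A\setminus\{v\}}(-1)^{|A|-1-|A'|}\,\partial_vQ(\mathbf 1_{A'}).$$
So meter $v$ measures $\lambda_v\theta_A$ with error at most $32\delta_j$.

We next pass to a common unit. For $v\ne1$, switch on one coarse item of the monomial $\{1,v\}$. Measure its coefficient with meters 1 and $v$. Since $\delta_j=o(1)$, the ratio of the results is $\lambda_1/\lambda_v+O(\delta_j)$. Thus every $\lambda_1\theta_A$ can be measured with error $O(\omega\delta_j)$. Switching the trim items on one at a time gives every $\lambda_1X_i$ with the same order of error.

Start with all trim banks off, and process the monomials by decreasing size. When we reach $A$, its coefficient comes only from the rest configuration and from banks of larger monomials. It is zero if $|A|=5$. If $|A|=r<5$, its absolute value is at most $2\Delta+2m^5R_{r+1}B=o(R_r)$.

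Measure this coefficient. Set the bank of $A$ to $\mathrm{Fit}_j$ of the measured value of $P_A/(m^3T)-\lambda_1\theta_A$, where $P_A$ is the coefficient of $z^A$ in $P$. By (1),
$$|\lambda_1\theta_A-P_A/(m^3T)|\le3\cdot2^{-j}+O(R_1\omega\delta_j)\le\omega^32^{-j}.$$
Later banks do not change $\theta_A$. The total error in the statement is at most $m^8T\omega^32^{-j}\le m^8/\omega\le1/4$. ∎

With these settings, a flip that changes $P$ changes $Q$ in the same direction, by at least $1/(3m^3T)$. So a Run from the start state of Lemma 1 behaves as that lemma describes. We call $T$ the parameter of the Run.

*Proof of Proposition 1.* To compute $\mathrm{Fit}_j$, loop over the polynomially many pairs of a coarse prefix and a block. Each pair requires a search through $2^j$ subsets of $j$ numbers of $O(b)$ bits.

One step of this search is a circuit $C_{\rm s}$ of size $O(b^2)$. Its state contains the numbers, the target, $j$, the current subset and the best subset so far. It leaves the state fixed once the search has finished.

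After zeroing, the controller performs rounds $j=0,\dots,b$.

- If $j>j_0$, it applies Lemma 4 to $C_{\rm s}$ and $T_j$. It stores the trim settings and makes one Run with them.
- If $j<b$, it builds the meters of round $j+1$ by Lemma 3.

Round $j$ needs only level-$j$ searches. For $j\le j_0+1$ we have $2^j\le4\omega^4$, and the controller searches directly.

For larger $j$, it saves the current switches and bits, returns to the rest configuration, and installs the trim settings stored in round $j-1$. Each Run then advances the search by $T_{j-1}-1\ge T_{j-1}/2$ steps. The controller reads the result and writes it back as the next input. A search takes $O(2^j/T_{j-1})=O(\omega^4)$ Runs. The saved switches and bits are then restored.

Thus every round takes polynomial time, with a polynomial independent of $j$. By induction on $j$, all searches are answered exactly. So the meters are those analyzed in Lemma 3, whose success depends only on the offsets and values.

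Finally, the controller applies Lemma 4 to $C$ and $T_b$, makes a Run from $a$, and reads the result. ∎

## Appendix C: The Controller as a Greedy Descent

We build an integer function $H$ whose greedy descent executes the controller. Every variable has a constant number of values, one of which is *blank*, written $*$. The variables are:

- the bits $z_v\in\{*,0,1\}$;
- a *port* $\pi_v\in\{*,0,1,\text{free}\}$ for each bit;
- a *selector* in $\{*,\text{on}\}$ for each item, where $*$ means off;
- *gates* $y_1,\dots,y_L$, whose non-blank values come from a fixed finite alphabet.

Ports and selectors are *registers*. A *command* gives each value of a register a price in $\{0,2,8\}$. We use three kinds, in which all unlisted prices are 8.

- set$(a)$ gives the value $a$ price 0.
- read gives the values 0 and 1 price 0.
- wait gives the value 1 price 0, and free price 2.

An item is switched by a set command to its selector. The other operations use two commands each.

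| Operation | Register | First command | Second command |
|---|---|---|---|
| Write $a$ to $z_v$ | $\pi_v$ | set$(a)$ | set(free) |
| Read $z_v$ | $\pi_v$ | read | set(free) |
| Compare$(v)$ | $\pi_v$ | set$(*)$ | set(free) |
| Run | $\pi_1$ | wait | set(free) |

The controller begins by writing 0 to every bit.

Unroll the controller, up to its time bound, into a straight-line program of polynomial length $L$. An *ordinary* gate is a function of a bounded number of earlier gates. A *call* to a register occupies three consecutive gates:

1. An ordinary gate, which holds a command.
2. A *reply* gate, which names the resulting value of the register.
3. An ordinary gate, which copies the reply.

The called registers can be fixed in advance. After each controller step, the program calls every register, and repeats its previous command unless that step issued a new one. Each step issues at most one new command. The last gate $y_L$ is ordinary and holds the first output bit.

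Let $H$ be the sum of the following terms.

- **(H1)** $-10$ for each non-blank ordinary gate, and $-1$ for each non-blank reply.
- **(H2)** A penalty of 100 for each of the following: a non-blank gate with a blank predecessor; a non-blank ordinary gate with a blank input or a wrong value; a call with a non-blank reply and a blank copy, unless the reply names the register's value and that value has price 0.
- **(H3)** For each register, the price of its value under its latest command. Formally, a command is charged when its gate is non-blank and the next command gate of that register, if any, is blank. While its first command gate is blank, set$(*)$ is charged.
- **(H4)** 4 for each $v$, unless $z_v=\pi_v$, or $\pi_v=\text{free}$ and $z_v\in\{0,1\}$.

Each term has bounded arity and absolute value at most 100. Only (H4) involves the bits. A *move* changes one variable, and its *gain* is the decrease in $H$.

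**Lemma 5 (Execution).** *Start with all variables blank. Whenever some gain is positive, make a move of largest gain. Otherwise, allow moves of gain zero. Then the gates are set in order, execute the program, and never change again. Until the program ends:*

1. *Outside a Run, the largest gain is positive. The best move is unique, except once in each Compare$(v)$, where $z_v\to0$ and $z_v\to1$ tie. At that time all ports are free and all other bits are non-blank.*
2. *During a Run, while $z_1=0$, all ports are free and no gain is positive. The moves of gain zero are exactly the flips $0\leftrightarrow1$ of bits.*

*In the all-blank state, every move other than setting $y_1$ correctly has negative gain.*

*Proof.* We use induction. The non-blank gates form a correct prefix, and (H2) is zero. Also, (H3) and (H4) are zero, except possibly at a register whose reply is the first blank gate.

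A move that creates a penalty has negative gain. Blanking the last set gate also has negative gain: a command gate forfeits 10 and saves at most 8, and other gates save nothing. So the only gate move with nonnegative gain sets the first blank gate correctly.

If that gate is ordinary, the gain is at least $10-8$, and no other move has positive gain. If it is a reply, the gain is 1, and the move is available only once the register has price 0. Moves of larger gain come first. They depend on the command.

- Under set$(a)$, the register moves to $a$ if it is not already there, with gain at least $8-4$. If this activates (H4), the bit then repairs it with gain 4. The repair is unique, except when the port is free and the bit is blank. That is the tie in Compare.
- Under read, the port moves to the value of $z_v$ with gain 8. The other value would gain only 4.
- Under wait with $z_1=0$, moving $\pi_1$ to 1 gains $2-4$. Every other register move loses at least 6, and blanking a bit loses 4. Flips gain 0. Once $z_1=1$, the port moves to 1 with gain 2.

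In each case (H3) and (H4) return to zero before the reply is set. A repeated command causes no register move.

In the all-blank state, a register move loses at least 8 and a bit move loses 4. ∎

## Appendix D: The Gaussian Mixture

We construct the mixture in D.1 and show that PAM descends $H$ in D.2. In D.3 we show that the remaining part of the cost is a device.

### D.1 Construction

Let $K$ be the number of variables of $H$, and let $q=K^3$. Each variable has a *group* of $q$ *sites*. Each non-blank value gets one site, and all remaining sites stand for $*$.

Take an orthonormal basis with a vector $e_0$, a vector $e_v$ for each variable, and a vector $e_a$ for each site. So $d=1+K+Kq$. There are two kinds of component.

- Site $a$ of variable $v$ has mean $e_v+e_a$.
- A *client* has mean $2e_0+h$, where $h=\sum_ah_ae_a$ is its *profile*.

A profile is a scale times a nonnegative integer vector $\hat h$. Unlisted entries below are zero.

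**Logic clients.** Consider a term $\phi(v_1,\dots,v_r)$ of $H$. In (H4), list the bit last. Make one client for each tuple of values $(\alpha_1,\dots,\alpha_{r-1})$. For $i<r$, put $\hat h=400$ on the sites of $v_i$ whose value is not $\alpha_i$. On the sites of $v_r$ with value $\alpha$, put $\hat h=200-\phi(\alpha_1,\dots,\alpha_{r-1},\alpha)$.

**Seeding clients.** Let $\Lambda$ be 1 plus 400 times the number of logic clients. Make one client for each ordered pair of distinct variables $(u,v)$. Put $\hat h=2\Lambda$ on all sites of $u$, and $\hat h=\Lambda$ on the blank sites of $v$.

**Item clients.** Each item has one client. Let $A$ be its monomial and $v=\max A$. Let $s=\pm1$ be its sign if it is coarse or zeroing, and let $s=0$ otherwise. The entries of $\hat h$ are:

- 5 on the blank sites of its selector;
- 4 on the site $z_u=0$, for each $u\in A\setminus\{v\}$;
- $2-s$ on the site $z_v=1$, and 2 on the other sites of $z_v$.

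We specify each mixing weight by the expected number $\nu$ of points among the $n$ samples.

| Client | Scale | $\nu$ |
|---|---|---|
| logic, seeding | $\gamma$ | $\gamma W$ |
| coarse | $\sigma b^6$ | $b^{12}$ |
| fine | $\sigma b^6$ | $b^{38}$ |
| dither | $\sigma b^6$ | $\omega^2$ |
| zeroing, level $j$ | $\sigma t_j$ | $(3/2)^j\Delta/t_j$ |

The parameters are chosen in the following order. Let $N$ be a fixed power of $b$ that bounds $d$, the number of components, all entries of $\hat h$, and the total $\nu$ of the coarse, fine and dither items. By Proposition 1, one such $N$ works for all $J\le b$. Set
$$\gamma=N^{-20},\qquad\sigma=\gamma^3 .$$
Take any $n$ with $\sigma^{-4}\le n\le2^{b/10}$, and set
$$W=\frac n{Kq},\qquad Z=\frac W{\sqrt\gamma},\qquad t_j=\min\{(3/2)^jb^6,\ \gamma/\sigma\}.$$
Let $J$ be least with $(3/2)^J\Delta\ge Z$. Then $J\le b$, and every client has $b^{12}\le\nu\le\gamma W$. The sites share the remaining weight equally, so each has $\nu=W'=(1-o(1))W$.

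Let $\mathcal G$ be the event that all noise coordinates are at most $b\sigma$ in absolute value, and that every component has $\nu\pm b\sqrt\nu$ points. By Gaussian and Chernoff tail bounds, $\mathcal G$ holds w.h.p. On $\mathcal G$ there are at most $2N\gamma W$ client points.

### D.2 PAM Descends $H$

Put $\kappa=p\,6^{p/2-1}$ and $U=\kappa\gamma^2W$. A group is *empty* if none of its points is a medoid. A set of $K$ medoids is *proper* if no group is empty. A proper set assigns a value to each variable.

**Lemma 6 (Cost Expansion).** *On $\mathcal G$, the following hold uniformly over nonempty sets $S$ of at most $K$ sample points. Here $C_0$ and $C_1$ do not depend on $S$.*

1. *Of two sets, one with fewer empty groups is cheaper by $\Omega(qW)$.*
2. *If $S$ contains only site points, then*
$$\mathrm{cost}(S)=C_0+\mathrm{cost}_0(S)-U\sum_{\text{logic, seeding}}\ \max_{a\text{ occupied}}\hat h_a+o(U).$$
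*Here $\mathrm{cost}_0$ is the cost of the site points with no noise and exactly $W'$ points per site. The part of the error not due to items is $o(\sqrt\gamma\,U)$.*
3. *If $S$ is proper, then $\mathrm{cost}(S)=C_1+U(H+o(1))$. Each site point is served by the medoid of its group. Each client point is served by a medoid whose site maximizes its profile.*

*Proof.* Every point is within $\sigma b\sqrt d$ of its mean. Distinct site means are at distance $\sqrt2$ within a group, and 2 across groups. Client means are at distance $\sqrt6+o(1)$ from site means.

If $S$ contains a site point and leaves $e$ groups empty, its cost is
$$qW'\big(2^{p/2}K+(2^p-2^{p/2})e\big)+O(KW).$$
If $S$ contains only client points, then $e=K$ and this expression is a lower bound. Since $q=K^3$, part 1 follows.

Let $x$ be a client point with profile $h$, and let $f$ be a point of site $a$. The difference of their means has $\ell_1$ norm $O(1)$. So $\|x-f\|^2=6+\|h\|^2-2h_a+O(\sigma b)$, and
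$$\rho(x,f)=6^{p/2}-\kappa h_a+O(\|h\|^2+\sigma b).\tag{3}$$
For every client, the error in (3) is $O(b^{-5})$ times its scale. This proves the claims about which medoid serves a point.

Now sum the errors.

- Logic and seeding clients contribute $O(N^4\gamma U)$, including the fluctuation of their counts.
- Site points contribute $O(n\sigma b\sqrt d+Kqb\sqrt W)=O(N^3\gamma U)$.
- An item point pays $6^{p/2}$ plus $O(1)$ times its scale. So items contribute $O(m\sigma Z)=O(m\sqrt\gamma\,U)=o(U)$.

This proves part 2.

For a proper set, each seeding client has maximum $2\Lambda$. Among the clients of a term $\phi$, exactly one matches the current values, and its maximum is $200-\phi$. The others have maximum 400. Also, $\mathrm{cost}_0$ is the same for all proper sets. This proves part 3. ∎

By part 1, PAM never leaves the proper sets once it reaches them. Since $H$ is integer valued, part 3 shows that PAM makes a move of largest $H$-gain whenever that gain is positive. It never makes a move of negative $H$-gain.

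**Lemma 7 (Initialization).** *W.h.p., under each standard initialization, PAM reaches a proper set. In its first proper set, all variables are blank, except that $y_1$ may already have its correct value.*

*Proof.* Consider uniform or K++ initialization, on $\mathcal G$. Before each choice some group is empty. It has at least $qW/2$ points, all at distance at least 1 from the chosen points. All distances are at most 3, and only $O(KW)$ points lie outside blank sites. So all $K$ choices are blank with probability $1-O(K^2/q)$.

By Lemma 6(1), each BUILD step adds a point in an empty group. Likewise, each swap from an improper set reduces the number of empty groups.

Suppose group $v$ is filled while another group $u$ stays empty. Compare a blank site of $v$ with a non-blank one, keeping the other medoids fixed. They have the same $\mathrm{cost}_0$. The blank site raises the maximum of seeding client $(u,v)$ by $\Lambda$, and lowers that of no seeding client. It lowers the logic maxima by at most $\Lambda-1$ in total. By Lemma 6(2), the new medoid is blank.

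The last group to be filled takes a value that minimizes $H$, with all other variables blank. Lemma 5 identifies this value. ∎

### D.3 The Sample Is a Device

Each site contains many points. We first show that a bit always uses the same point of a non-blank site.

**Lemma 8 (Representatives).** *W.h.p., each of the $2m$ sites $z_v=0$ and $z_v=1$ has a point, its representative, with the following property. In any proper set that uses another point of the site, replacing that point by the representative lowers the cost.*

*Proof.* Condition on the component labels and fix such a site $a$. For a point $f$ of $a$, let $A(f)=\sum_x\rho(x,f)$, summed over the points of its group. We show that the smallest value of $A$ is separated from the others by more than $\sqrt\gamma\,\sigma W$.

Fix a point $f_i$ of the site, and write its noise along $e_a$ as $-\sigma\xi$. Fix all other noise coordinates within the bounds of $\mathcal G$. Let
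$$\mu_i(\xi)=\min_{j\ne i}A(f_j)-A(f_i).$$
As $\xi$ increases in $[-b,b+1]$, each of the $\Omega(qW)$ terms of $A(f_i)$ from other sites falls at rate $\Omega(\sigma)$. The $O(W)$ terms from site $a$ are $O(\sigma)$-Lipschitz, because $p\ge1$. So is each $A(f_j)$ with $j\ne i$. Hence $\mu_i$ increases at rate at least $\sigma W$.

Therefore $\{\xi\in[-b,b]:0\le\mu_i\le\sqrt\gamma\,\sigma W\}$ is an interval of length at most $\sqrt\gamma$. Suppose it is nonempty, with left end $\xi_0$. Then $\mu_i>0$ on $(\xi_0,\xi_0+1/b]$, where the normal density varies by a bounded factor. So the interval has probability $O(b\sqrt\gamma)\,\mathbb P(\mu_i>0)$.

Integrate over the other coordinates and sum over $i$. The events $\{\mu_i>0\}$ are disjoint. So the probability that $\mathcal G$ holds and the separation fails at one of the $2m$ sites is $O(mb\sqrt\gamma)=o(1)$.

Moving a medoid within a site changes the total cost of the clients by $O(N\gamma W\cdot\sigma b\sqrt d)=o(\sqrt\gamma\,\sigma W)$. It does not affect the other groups. So the minimizer of $A$ is a representative. ∎

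Bits start blank and PAM takes the best swap. Hence every non-blank bit sits at a representative.

**Lemma 9 (Device Properties).** *Assume $\mathcal G$ and the event of Lemma 8. Consider proper sets in which all ports are free and all bits are at representatives. Then*
$$\mathrm{cost}(S)=\kappa\sigma\,Q(z)+\text{terms independent of }z,$$
*where $Q$ is a device energy that depends only on the sample and on which selectors are on. The bounds in (D1), (D2) and (D4) hold.*

*Further, condition only on the labels and on the points outside fine and dither items, subject to their part of these events. The law of the fine and dither values is then within $o(1)$, in total variation, of a law satisfying (D3).*

*Proof.* We use the description of the serving medoids in Lemma 6(3).

Outside the items, each point whose cost depends on $z$ is served by the medoid of one fixed bit. These points give a linear function of $z$, which defines the offsets. Flipping a bit does not change $H$. So Lemma 6(2) gives $|\theta_v^0|=o(\sqrt\gamma\,U/\sigma)=o(Z)$, which is (D1).

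An item that is off is served by its selector, at a cost independent of $z$. An item that is on is served by bits of its monomial $A$. Its cost, divided by $\kappa\sigma$, defines $Q_i$. By (3), a coarse or fine $Q_i$ varies by $O(b^{44})$. This gives (D4).

Let $v=\max A$, with representatives $f_0$ and $f_1$. The item's cost depends on $z_v$ only when all other bits of $A$ equal 1. So its value is
$$X_i=\frac1{\kappa\sigma}\sum_{x\text{ in item }i}\psi(x),\qquad\psi(x):=\rho(x,f_1)-\rho(x,f_0).$$
Outside $\mathcal G$, we take this formula as the definition of $X_i$. Equation (3) and the bounds on the counts give (D2).

It remains to treat (D3). Put $a_v=\psi(2e_0)/(\kappa\sigma)$, which is $O(b)$ by (3). Let $w$ be the unit vector from the mean of site $z_v=1$ to the mean of site $z_v=0$. Near $2e_0$, the Hessian of $\psi$ has norm $O(1)$, and
$$\nabla\psi(2e_0)=\sqrt2\,\kappa w+O(\sigma N^2).$$

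A fine or dither point has the form $x=2e_0+h+\sigma(\xi w+g)$. Here $h\perp w$ and $\|h\|\le\sigma N^2$. The variable $\xi$ is standard normal, and $g$ is an independent standard Gaussian vector orthogonal to $w$. Fix $g$ with $\|g\|\le b\sqrt d$. For $|\xi|\le b$, Taylor's theorem gives
$$\psi(x)/(\kappa\sigma)=a_v+\sqrt2\,(\xi+r(\xi)),\qquad|r|,|r'|=O(\sigma N^4).$$
The map $\xi\mapsto\xi+r(\xi)$ is increasing on this interval. By change of variables, it alters the normal density by a factor $1+O(b\sigma N^4)$. So the law of $\psi(x)/(\kappa\sigma)$ is within $O(b\sigma N^4)+e^{-\Omega(b^2)}$ of $\mathcal N(a_v,2)$ in total variation.

There are at most $2N$ such points, and they are conditionally independent. So the total error is $o(1)$. Under the approximating law, an item with $n_i=\nu\pm b\sqrt\nu$ points has value distributed as $\mathcal N(n_ia_v,2n_i)$, independently of the others. This is (D3). ∎

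## Appendix E: Proofs of the Main Results

Scale the mixture of appendix D by $1/2$, so that its means lie in $[0,1]^d$. It is then $(2/\sigma)$-bounded. Scaling multiplies all costs by $2^{-p}$ and does not change the sequence of best swaps.

**Proposition 2 (PAM Executes the Controller).** *W.h.p., under each standard initialization:*

1. *PAM ends with $y_L$ equal to the first bit of $C^{T_b-1}(a)$.*
2. *For every $T\in\{2,4,\dots,T_b\}$, PAM makes at least $T$ swaps, and each of its first $T$ swaps lowers $\widehat{\mathrm{Ecc}}$ by more than $2/(n^2T)$.*

*Proof.* W.h.p., $\mathcal G$ and the events of Lemmas 7 and 8 hold. By the total variation bound in Lemma 9, so does the event of Proposition 1.

By Lemmas 6 and 7, PAM follows the descent of Lemma 5. It breaks the tie in Compare by the true cost. By Lemma 9, this minimizes $Q$.

During a Run, an improving swap either flips a bit, or moves a medoid without changing any variable's value. By Lemma 8, swaps of the second kind do not involve bits. By Lemma 9, they do not change $Q$. A flip made by PAM goes to a representative and decreases $Q$. A decreasing flip exists until $z_1=1$, and PAM never revisits a set. So every Run is completed.

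PAM therefore executes the controller of Proposition 1. Gates never change once set, which proves part 1.

For part 2, consider all swaps up to the end of the first Run with parameter $T$. There are at least $T$ of them. Those outside Runs lower the cost by $\Omega(U)$. Those inside Runs are at least as good as the best flip, so they lower the cost by $\Omega(\sigma/(m^3T))$. Since $n\ge\sigma^{-4}$, both amounts exceed $2/(nT)$. Divide by $n$. ∎

*Proof of Theorem 1.* The quantity $1/\sigma$ is a fixed power of $b$. Choose $c_1>0$ so small that $b=\lfloor n^{c_1}\rfloor$ gives $\sigma^{-4}\le n^\varepsilon$. For large $n$ we also have $n\le2^{b/10}$. Then $K\le n^\varepsilon$ and the mixture is $n^\varepsilon$-bounded. Let $C$ be the identity on one bit, and put $c=c_1/2$. By Proposition 2, PAM makes at least $T_b\ge2^{b/2}\ge2^{n^c}$ swaps.

For $\tau>0$, let $\ell=\min\{T_b,\lfloor1/(n^2\tau)\rfloor\}$. We may assume $\ell\ge1$. Choose $T\in\{2,4,\dots,T_b\}$ with $\ell\le T\le2\ell$. Each of the first $T$ swaps gains more than $2/(n^2T)\ge\tau$. So PAM with tolerance $\tau$ makes all of them. ∎

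*Proof of Corollary 1.* Given the component labels, the sample is a fixed list of means plus independent Gaussian perturbations. By averaging, some choice of labels makes the sum of the failure probabilities for the three initializations $o(1)$. ∎

*Proof of Theorem 2.* Let $C$ be the transition circuit of a polynomial-space machine deciding $\mathcal L$. Arrange that halting configurations are fixed points whose first bit is the answer. Let $a$ be the initial configuration on $w$, with $r$ bits. The machine halts in fewer than $2^r$ steps.

Choose $b$ polynomial in $|w|$, and larger than $2r$, the size of $C$, and a sufficiently large constant. Then $C^{T_b-1}(a)$ is the halting configuration. Take $n=\sigma^{-4}$. All parameters of the mixture are rational and computable in polynomial time.

Order the coordinates so that the site $y_L=1$ comes first. On $\mathcal G$, the points of that site have first coordinate $1/2+o(1)$, and all other points have first coordinate $o(1)$. The theorem follows from Proposition 2(1). ∎
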